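# TRIO: Stochastic Bilevel Optimization without an Auxiliary Variable, and the Price of Dropping It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypergradient methods for stochastic bilevel optimization (SBO) keep an auxiliary vector as large as the lower-level model. The subspace method BROS shrinks the derivative computations by a projection ratio $\omega$, but still stores this vector. We show that the vector is unnecessary. Our method, TRIO, draws an exactly unbiased inverse-Hessian-vector product using three subspace-size registers. It attains the optimal $\mathcal O(\varepsilon^{-2})$ sample complexity with one copy of the model and dimension-free constants. The overhead is $\omega^{\mathcal O(\log\kappa+\log\log\omega)}$, where $\kappa$ is the condition number. We then prove that this quasi-polynomial price is inherent for linear recursions. With memory $d/\omega$ in dimension $d$, and $\kappa\le\omega$, estimating one scalar implicit gradient to constant accuracy takes $\omega^{\Theta(\log\kappa)}$ stochastic matrix-vector products. The lower bound covers every linear recursion that is accurate for all coercive operators. If accuracy is required only for symmetric Hessians, it covers all recursions of degree at most $\sqrt\omega$.

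## 1 Introduction

Data reweighting, data-mixture learning and hyperparameter tuning lead to the SBO problem

$$
\min_{x\in\mathbb R^{d_x}}\Phi(x):=f(x,Y^*(x)),\qquad Y^*(x)=\arg\min_{Y\in\mathcal Y}g(x,Y),\qquad \mathcal Y=\prod_{\ell=1}^L\mathbb R^{m_\ell\times n_\ell}.
$$

The lower variable is a network with $d=\sum_\ell m_\ell n_\ell$ weights. Its size usually decides whether an algorithm fits on a device.

**Methods with an auxiliary variable.** SOBA [3] and MA-SOBA [2] track the solution $Z\in\mathcal Y$ of a Hessian linear system. They reach $\mathbb E\|\nabla\Phi\|^2\le\varepsilon$ with $\mathcal O(\varepsilon^{-2})$ samples, which is optimal [7]. Zhang, Kong, Zhang and Yuan [1] showed with BROS that this rate survives when all derivatives are taken in rank-$r_\ell$ subspaces.

> **Limitation 1.** *The derivatives are projected, but $Z$ is not. The state has size $2d$ at every rank.*

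**Ways around the auxiliary variable.** Methods that use only independent stochastic gradients need $\Omega(\varepsilon^{-3})$ samples [5, 6]. Solving a sketched linear system gives a biased answer. Passing the iterate from one random subspace to the next removes the bias, but can multiply the variance by $\omega$ at every term of the Neumann series.

> **Limitation 2.** *The direct ways of dropping $Z$ lose the rate, lose exactness, or have exponential variance.*

This raises the question: *can exact SBO run at the optimal rate in the memory of single-level subspace training, and what does that cost?* We answer it with TRIO (**T**hree-**R**egister **I**mplicit **O**ptimization) and a lower bound.

**C1. Unbiased hypergradients in three registers.** We sample a vector that is supported on one block of rows and whose mean is exactly $\mathcal H^{-1}\nabla_Yf$. No full-size temporary is formed (Lemma 1).

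**C2. The optimal rate with one copy of the model.** TRIO uses $\mathcal O(\varepsilon^{-2})$ projected oracle calls in expectation, with no logarithm in $\varepsilon$ and no dependence on $d$ (Theorem 1).

**C3. A tight quasi-polynomial memory-sample tradeoff.** Linear recursions with memory $d/\omega$ need $\omega^{\Theta(\log\kappa)}$ oracle calls when $\kappa\le\omega$, even with full-space oracles (Theorem 2). Within the classes of that theorem, no combination of sketching, subspace transport, recomputation and bias cancellation has cost $\mathrm{poly}(\omega,\kappa)$.

The algorithm adapts classical space-bounded computation to noisy oracles. The lower bound is the main technical contribution. Table 1 compares the methods, and Appendix A discusses earlier work.

**Table 1.** Lower-level state and sample complexity for fixed $\kappa$.

| Method | Oracle | State | Samples |
|---|---|---|---|
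| Any gradient-only method [5] | full | any | $\Omega(\varepsilon^{-3})$ |
| MA-SOBA [2] | full | $2d$ | $\mathcal O(\varepsilon^{-2})$ |
| BROS [1] | projected | $2d$ | $\mathcal O(\omega^8\varepsilon^{-2})$ |
| **TRIO** | projected | $d+\frac32d_P$ | $\omega^{\mathcal O(\log\log\omega)}\varepsilon^{-2}$ |

**Notations.** Fix ranks $2\le r_\ell\le m_\ell$, and put $\omega=\max_\ell m_\ell/r_\ell$ and $d_P=\sum_\ell r_\ell n_\ell$. Write $\mathcal H=\nabla^2_{YY}g$ and $\mathcal J=\nabla^2_{xY}g$. Variables carry the Euclidean (Frobenius) norm, and linear maps carry the operator norm. The variance of a random vector $v$ is $\mathbb E\|v-\mathbb Ev\|^2$.

## 2 Three-register implicit optimization (TRIO)

### 2.1 Hypergradient computation by repeated squaring

The hypergradient is $\nabla\Phi=\nabla_xf-\mathcal J\mathcal H^{-1}\nabla_Yf$, evaluated at $(x,Y^*(x))$. We normalize so that $\|\mathcal H\|\le1$ and $\langle v,\mathcal Hv\rangle\ge\mu\|v\|^2$, where $\mu=1/\kappa$. At a fixed point $(x,Y)$, define

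$$
X_0=I-\mu\mathcal H,\quad \bar X_0=I,\qquad X_{t+1}=X_t^2,\quad \bar X_{t+1}=\tfrac12X_t\bar X_t+\tfrac12\bar X_t. \tag{1}
$$

Expanding $\|v-\mu\mathcal Hv\|^2$ gives $\|X_0\|^2\le1-\mu^2$. Also $\bar X_t=2^{-t}\sum_{j<2^t}X_0^j$. Thus all these operators are contractions, and for every $J$,

$$
\mathcal H^{-1}=\mu2^J\sum_{j\ge0}X_J^{\,j}\,\bar X_J. \tag{2}
$$

### 2.2 Block products in three registers

Let $q=\lceil3\omega\rceil$. Split the rows of each layer into $q$ groups of at most $\lfloor r_\ell/2\rfloor$ rows. A *register* holds an element of $\mathcal R=\prod_\ell\mathbb R^{\lfloor r_\ell/2\rfloor\times n_\ell}$. Let $E_i:\mathcal R\to\mathcal Y$ copy a register into group $i$, discarding surplus rows. Then $\sum_iE_iE_i^*=I$. For an operator $X$, write $X_{ij}=E_i^*XE_j$.

We use three registers $R=(R_1,R_2,R_3)$. A *procedure for $X$ with noise $\nu$* implements the instruction

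$$
R_a\mathrel{+}=s\,X_{ij}R_b\qquad(a\ne b,\ \ i,j\in[q],\ \ |s|\le1)
$$

in the following sense. From any initial content $R$, the final content of the three registers has the prescribed mean and has variance at most $\nu\|R\|^2$.

Procedures for $X$ and $X'$ give one for $XX'$ by the identity of Ben-Or and Cleve [10]. Let $c$ be the third register index. For $l=1,\dots,q$, run the following steps, each with fresh samples:

$$
R_a\mathrel{-}=sX_{il}R_c,\qquad R_c\mathrel{+}=X'_{lj}R_b,\qquad R_a\mathrel{+}=sX_{il}R_c,\qquad R_c\mathrel{-}=X'_{lj}R_b. \tag{3}
$$

In the mean, these four steps add $sX_{il}X'_{lj}R_b$ to $R_a$ and restore $R_c$.

The procedure for $\bar X_0$ is exact. The procedure for $X_0$ averages $N_0$ sampled Hessian-vector products, adding them to $R_a$ one at a time. Higher levels follow (1) and (3). We take

$$
J=\lceil\log_2(\kappa^2\ln 16q)\rceil,\qquad N_0=16q^2(2^{32}q)^J.
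$$

### 2.3 An unbiased one-block sample of the auxiliary variable

At level $J$ we have $\|X_J\|^2\le1/(16q)$. This is small enough for a random walk over blocks to sum the series (2) with finite variance.

One step of the walk is $\mathrm{Hop}_X(i,w)$. It draws $i'$ uniformly from $[q]$, sets $R=(0,w,0)$, runs $R_1\mathrel{+}=X_{i'i}R_2$, and returns $(i',qR_1)$.

> **Algorithm 1 (TRIO).** Input: $x^0$, $Y^0$, $h^0=0$, and stepsizes $\alpha,\beta$.
>
> For $k=0,\dots,K-1$, with all oracles evaluated at $(x^k,Y^k)$:
>
> 1. Draw $i\in[q]$ uniformly. Let $w$ be $q$ times a sample of $E_i^*\nabla_Yf$.
> 2. Set $(i,w)\leftarrow\mathrm{Hop}_{\bar X_J}(i,w)$.
> 3. While a fair coin shows heads, set $(i,w)\leftarrow\mathrm{Hop}_{X_J}(i,2w)$.
> 4. Set $w\leftarrow2^{J+1}\mu w$. Let $\hat h$ be a sample of $\nabla_xf$ minus a sample of $\mathcal JE_iw$.
> 5. Draw $j\in[q]$ uniformly. Let $\hat G$ be $qE_j$ applied to a sample of $E_j^*\nabla_Yg$.
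> 6. Set $x^{k+1}=x^k-\alpha h^k$, $\ Y^{k+1}=Y^k-\beta\hat G$, and $h^{k+1}=(1-\beta)h^k+\beta\hat h$.

## 3 Convergence analysis for TRIO

### 3.1 Assumptions

We divide $f$ and $g$ by the largest of the problem constants, so that all upper bounds equal one.

> **Assumption 1.** The maps $\nabla f$, $\nabla g$ and $\nabla^2g$ are 1-Lipschitz. For all $x$, $\|\nabla_Yf(x,Y^*(x))\|\le1$ and $g(x,\cdot)$ is $\mu$-strongly convex, with $\kappa=1/\mu\ge2$. Also $\Phi^*:=\inf\Phi>-\infty$.

> **Assumption 2.** Each oracle call uses a fresh sample and returns an unbiased estimate of one of the following:
>
> - $\nabla_xf$, $E_i^*\nabla_Yf$ or $E_i^*\nabla_Yg$, with variance at most $1$;
> - $E_i^*\mathcal HE_jw$ or $\mathcal JE_jw$, with variance at most $\|w\|^2$.

Assumption 1 is that of [1]. Two row groups fit in one rank-$r_\ell$ subspace, so Assumption 2 follows from the projected oracle conditions of [1], taken with coordinate projectors in place of Haar projectors. It also holds for the restriction of any standard full-space oracle.

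### 3.2 Convergence results for TRIO

Put $V=130\kappa^2q^3\ln^2(16q)$, $\ L_\Phi=(1+\kappa)^3$ and $e_k=\|Y^k-Y^*(x^k)\|$. Let $\mathbb E_k$ denote expectation given the history before iteration $k$.

> **Lemma 1 (Moments and cost).** Under Assumptions 1 and 2, at $(x^k,Y^k)$,
> $$\mathbb E_k\hat h=\nabla_xf-\mathcal J\mathcal H^{-1}\nabla_Yf,\qquad\mathbb E_k\hat G=\nabla_Yg.$$
> Both $\mathbb E_k\|\hat h-\mathbb E_k\hat h\|^2$ and $\mathbb E_k\|\hat G\|^2$ are at most $V(1+e_k^2)$. An iteration makes at most $2(5q)^JN_0+4$ oracle calls in expectation.

> **Theorem 1 (Optimal rate without an auxiliary variable).** Under Assumptions 1 and 2, let $\eta=1/(5\kappa^2L_\Phi)$, $\ 0<\beta\le\mu/(2V)$ and $\alpha=\eta\beta$. Then
> $$\frac1K\sum_{k<K}\mathbb E\|\nabla\Phi(x^k)\|^2\le\frac{2\mathcal L_0}{\eta\beta K}+8\kappa L_\Phi^2V\beta,$$
> where $\mathcal L_0=\Phi(x^0)-\Phi^*+\frac\eta2\|\nabla\Phi(x^0)\|^2+\frac32\eta\kappa L_\Phi^2e_0^2$.
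>
> Consequently, for $\varepsilon\le1$, a uniformly chosen iterate satisfies $\mathbb E\|\nabla\Phi\|^2\le\varepsilon$ after an expected number of oracle calls at most
> $$(2\omega)^{\mathcal O(\log\kappa+\log\log4\omega)}\,(1+\mathcal L_0)\,\varepsilon^{-2}.$$

The proofs are in Appendix B.

**Dependence on the projection ratio.** For fixed $\omega$, the bound is polynomial in $\kappa$. Jointly in $\omega$ and $\kappa$ it is quasi-polynomial. Section 4.2 shows that this joint dependence is not an artifact of the construction.

## 4 Memory analysis

### 4.1 Memory of TRIO

Besides $x$, $h$ and the current oracle reply, TRIO stores $Y$, three registers of total size at most $\frac32d_P$, and $\mathcal O(J)$ scalars. For the Transformer block of width $n$ analyzed in [1, Section 4], the lower and auxiliary state falls from $24n^2$ to $12n^2+\frac{31}2rn$. Every derivative query is still of rank at most $r$.

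### 4.2 The price of a small workspace

We isolate the task of evaluating one scalar hypergradient at a fixed model.

An *instance* is a triple $(H,b,c)$ in dimension $d$ with $\|b\|\le1$, $\ \|H\|+\|c\|\le1$ and $\langle v,Hv\rangle\ge\|v\|^2/\kappa$ for all $v$. The goal is to estimate $c^\top H^{-1}b$. The vector $b$ is available exactly. The oracle supplies independent unbiased samples $H_t,c_t$ such that $H_tv$ and $c_t^\top v$ have variance at most $\|v\|^2$.

For symmetric $H$, the target is $\nabla\Phi(0)$ for

$$
f=\tfrac12x^2+b^\top y,\qquad g=\tfrac12y^\top Hy-x\,c^\top y,
$$

and this problem satisfies Assumption 1. Nonsymmetric $H$ arise when the lower level is a fixed-point or equilibrium problem [19]. TRIO's estimator does not use symmetry.

A *linear method* with memory $S$ and $T$ steps starts from $z_0=0\in\mathbb R^S$ and computes

$$
v_t=B_tz_{t-1}\in\mathbb R^d,\qquad z_t=M_tz_{t-1}+C_tH_tv_t+G_tb,\qquad\text{output}=\sum_{t=1}^T\gamma_t\,c_t^\top v_t. \tag{4}
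$$

The matrices $B_t,M_t,C_t,G_t$ and scalars $\gamma_t$ are arbitrary, with norm at most some constant $\Lambda$. They may be random, independently of the instance and the samples.

The *degree* is the largest number of factors $H_s$ in a nonzero term of the expansion of any $v_t$. The method is *accurate* on an instance if its mean squared error is at most $1/100$ for every admissible oracle.

Neumann, Chebyshev and momentum recursions have the form (4). So do their combinations with minibatching, linear sketches, subspace transport and recomputation. The query $v_t$ need not have low rank.

> **Theorem 2 (Memory-sample tradeoff).** There is an absolute constant $c_0>0$ with the following property. Consider a linear method with $S\le d/\omega$ in either of two cases.
>
> - **(G)** It is accurate on all instances. Put $\bar\omega=\omega$.
> - **(S)** It is accurate on all symmetric instances and has degree at most $D$, where $D\ge1$. Put $\bar\omega=\omega/D$.
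>
> If $2^{22}\le\kappa\le\bar\omega$ and $d\ge d_0(\omega,\kappa,\Lambda)$, then
> $$T\ge\bar\omega^{\,c_0\log\kappa}.$$
>
> Conversely, let $2\le\kappa\le\omega$ and let $d$ be large. There is a linear method, accurate on all instances, with $S\le d/\omega$, $\ T\le\omega^{\mathcal O(\log\kappa)}$, degree $\mathcal O(\kappa^2\log\kappa)$, and $\Lambda$ independent of $d$.

The proof is in Appendix C.

**Reading the bound.** With $S=2d$, the Neumann series needs only $\mathrm{poly}(\kappa)$ calls. Theorem 2 says that a factor $\omega$ less memory costs a power of $\omega$ whose exponent grows as $\log\kappa$. The exponent is tight up to a constant in case (G). It is also tight in case (S) when $\kappa^2\log\kappa\lesssim D\le\sqrt\omega$. For $\kappa>\bar\omega$, the lower bound for $\kappa=\bar\omega$ still applies.

## 5 Conclusion and future work

The optimal SBO rate does not require a second copy of the model. For linear recursions, the copy is what makes the cost polynomial in the compression ratio and the condition number.

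These results are theoretical. TRIO's constants are very large, and we report no experiments. The lower bound does not cover nonlinear compression, data-dependent coefficients, or methods that use $Y$ itself as workspace. It also remains open to remove the degree cap in case (S), and to determine the tradeoff when $\kappa$ is superpolynomial in $\omega$.

## Appendix A. Related work

**Stochastic bilevel optimization.** Randomly truncated Neumann series entered SBO with [4]. The moving average in Algorithm 1 and the Lyapunov argument for Theorem 1 follow [1, 2]. These methods all hold a full-size auxiliary vector.

**Space-bounded algebra.** Recursive squaring in small space is due to Savitch [8], its block version to [9], and rule (3) to [10]. The closest algorithm is that of [11, Theorem 3.1], which computes matrix powers by block register programs in exact arithmetic with catalytic memory. The random walk in step 3 is a block form of the von Neumann–Ulam estimator [12]. We add stability under independent oracle noise, where the cancellations in (3) hold only in the mean. We also obtain exact unbiasedness for the inverse at a cost independent of $\varepsilon$.

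**Lower bounds.** The matrix-vector complexity of linear systems is studied in [20], and single Gaussian sketches for influence functions in [21]. The memory-query tradeoff of [22] concerns superlinear memory. A quasi-polynomial tradeoff of a similar shape to ours is known for graph connectivity on jumping automata [13], a model without algebraic cancellation.

Our proof borrows two ideas. The first is that small width means low rank across a cut [14]. The second is to contract Voiculescu's free difference quotient against an annihilating element, which [15] used to exclude zero divisors. The new ingredients are the bound on cancellations supplied by oracle noise and the double induction in Lemma 5.

## Appendix B. Theoretical analysis of TRIO

### B.1 Proof roadmap

Lemma 2 controls noise in a sequence of register updates. Lemma 3 applies it level by level. Lemma 1 and Theorem 1 then follow.

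### B.2 Supporting lemmas

**Lemma 2 (Noise accumulation).** Let $R^0$ be fixed and let $R^t=A_tR^{t-1}+\zeta_t$ for $t\le N$, where the linear maps $A_t$ are deterministic. Suppose that, given the past, $\zeta_t$ has mean zero and variance at most $\nu\|R^{t-1}\|^2$. Suppose that every product of consecutive $A_t$ has norm at most $\chi$, where $\chi\ge1$ and $N\chi^2\nu\le\frac12$. Then $R^N$ has mean $A_N\cdots A_1R^0$ and variance at most $2N\chi^4\nu\|R^0\|^2$.

*Proof.* We have $R^t=A_t\cdots A_1R^0+\sum_{s\le t}A_t\cdots A_{s+1}\zeta_s$. The terms of the sum are centered and uncorrelated. Hence the largest variance $\bar v$ among $R^1,\dots,R^N$ is finite and satisfies $\bar v\le N\chi^2\nu(\chi^2\|R^0\|^2+\bar v)$. Rearranging gives the claim. ∎

**Lemma 3 (Noisy squaring).** For $t\le J$, the procedures for $X_t$ and $\bar X_t$ have noise $\nu_t=(2^{32}q)^t/N_0$ and make at most $(5q)^tN_0$ oracle calls. In particular, $\nu_J=1/(16q^2)$.

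*Proof.* The case $t=0$ follows from Assumption 2. A level-$(t+1)$ procedure consists of $q$ groups (3), followed by one more step in the case of $\bar X_{t+1}$. It therefore has $N\le5q$ steps of level $t$.

The mean of each step is the identity plus a map of norm at most one, so it has norm at most 2. The complete groups with $l$ in a set $\mathcal S$ compose to

$$
R_a\mathrel{+}=sE_i^*X\Big(\sum_{l\in\mathcal S}E_lE_l^*\Big)X'E_jR_b .
$$

This map also has norm at most 2. For $\mathcal S=[q]$ it is the required instruction.

Any run of consecutive steps consists of at most three steps, then some complete groups, then at most three steps. Lemma 2 thus applies with $\chi=2^7$, and its smallness condition holds because $\nu_{t+1}\le1$. It gives noise at most $10q\cdot2^{28}\nu_t\le\nu_{t+1}$. ∎

**Proof of Lemma 1.** Let $(i',w')=\mathrm{Hop}_X(i,w)$ with $X\in\{X_J,\bar X_J\}$. By Lemma 3, given $(i,w)$,

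$$
\mathbb E[E_{i'}w']=XE_iw,\qquad\mathbb E\|w'\|^2\le\big(q\|X\|^2+\tfrac1{16}\big)\|w\|^2 .
$$

Step 3 makes exactly $j$ hops with probability $2^{-j-1}$. Write $b=\nabla_Yf$. By (2), after step 4,

$$
\mathbb E_k[E_iw]=2^{J+1}\mu\sum_{j\ge0}2^{-j-1}(2X_J)^j\bar X_Jb=\mathcal H^{-1}b .
$$

This gives the mean of $\hat h$.

After step 1, $\mathbb E_k\|w\|^2\le q\|b\|^2+q^2\le2q^2(1+e_k^2)$, since $\|b\|\le1+e_k$. The later steps multiply this bound as follows:

- Step 2 contributes a factor at most $2q$.
- Each hop in step 3 contributes at most $4(\frac1{16}+\frac1{16})<1$.
- Step 4 contributes $4^{J+1}\mu^2\le16\kappa^2\ln^2(16q)$.

Hence $\hat h$ has variance at most $1+2\mathbb E_k\|w\|^2\le V(1+e_k^2)$.

The direction $\hat G$ is unbiased because $\sum_jE_jE_j^*=I$. Since $\|\nabla_Yg\|\le e_k$, we have $\mathbb E_k\|\hat G\|^2\le qe_k^2+q^2$. Finally, an iteration makes two hops on average and four other calls. ∎

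### B.3 Proof of Theorem 1

By [1, Lemma 2], $Y^*$ is $\kappa$-Lipschitz, $\nabla\Phi$ is $L_\Phi$-Lipschitz, and $Z^*=(\mathcal H^{-1}\nabla_Yf)(x,Y^*(x))$ has norm at most $\kappa$. Marking values at $Y^*(x^k)$ with a star, we have

$$
\mathcal H^{-1}\nabla_Yf-Z^*=\mathcal H^{-1}\big[(\nabla_Yf-\nabla_Yf_*)-(\mathcal H-\mathcal H_*)Z^*\big].
$$

This has norm at most $\kappa(1+\kappa)e_k$. Therefore

$$
\|\mathbb E_k\hat h-\nabla\Phi(x^k)\|\le\big(1+\kappa(1+\kappa)+\kappa\big)e_k\le L_\Phi e_k .
$$

Strong convexity and Lemma 1 give $\mathbb E_k\|Y^{k+1}-Y^*(x^k)\|^2\le(1-\frac32\beta\mu)e_k^2+\beta^2V$. Put $\delta_k=\|h^k-\nabla\Phi(x^k)\|$. Then

$$
\begin{aligned}
\mathbb E_ke_{k+1}^2&\le(1-\beta\mu)e_k^2+3\kappa^3\eta\alpha\|h^k\|^2+2\beta^2V,\\
\mathbb E_k\delta_{k+1}^2&\le(1-\beta)\delta_k^2+3\beta L_\Phi^2e_k^2+2L_\Phi^2\eta\alpha\|h^k\|^2+\beta^2V,\\
\Phi(x^{k+1})&\le\Phi(x^k)-\tfrac\alpha2\|\nabla\Phi(x^k)\|^2-\tfrac\alpha4\|h^k\|^2+\tfrac\alpha2\delta_k^2 .
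\end{aligned}
$$

The first line uses Young's inequality with parameter $\beta\mu/2$. The second uses convexity of $\|\cdot\|^2$ with weights $1-\beta$ and $\beta$, together with $\beta V\le1$. The third is the descent lemma with $\alpha\le1/(2L_\Phi)$.

Set $\mathcal L_k=\Phi(x^k)-\Phi^*+\frac\eta2\delta_k^2+\frac32\eta\kappa L_\Phi^2e_k^2$. In the resulting bound on $\mathbb E_k\mathcal L_{k+1}-\mathcal L_k$, the $\delta_k^2$ and $e_k^2$ terms cancel. The coefficient of $\|h^k\|^2$ is at most $\alpha(-\frac14+\frac{11}{50})<0$. So

$$
\mathbb E_k\mathcal L_{k+1}\le\mathcal L_k-\tfrac\alpha2\|\nabla\Phi(x^k)\|^2+4\alpha\beta\kappa L_\Phi^2V .
$$

Summing over $k$ proves the first claim. For the second, take $\beta=\varepsilon/(16\kappa L_\Phi^2V)$ and $K=\lceil4(1+\mathcal L_0)/(\eta\beta\varepsilon)\rceil$, and multiply by the cost $q^{\mathcal O(J)}$ of an iteration. ∎

## Appendix C. Proof of the memory-sample tradeoff

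### C.1 Proof roadmap

On a random instance, the method's queries become noncommutative polynomials, and accuracy requires correlation with one word of length $k$. We strip letters from the output one at a time, which traces the computation backward in time.

Because the memory is small, a slight perturbation of the stripping operator prevents anything from crossing $n+1$ chosen times (Lemma 4). Oracle noise bounds the contribution of every time window. A double induction then shows that almost nothing survives $k$ steps (Lemma 5).

The letters $k,m,n,\ell,\alpha,\delta$ have local meanings in this appendix. Let $m\ge1$ be the largest integer with $128\cdot16^m\le\sqrt\kappa$, and set

$$
k=4^m,\qquad n=\lfloor\bar\omega^{1/22}\rfloor\ge2,\qquad\theta=n^{-5},\qquad\delta=\sqrt{2n/\bar\omega}.
$$

Then $128k^2n^{11}\le\bar\omega$, so $8k\delta\le\theta$ and

$$
(1+\delta)^k-1\le\theta/4. \tag{5}
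$$

Since $n^m\ge\bar\omega^{c_0\log\kappa}$, it suffices to rule out $T\le n^m$. We assume $T\le n^m$ until the proof of the converse.

### C.2 The hard instance

Let $b$ be uniform on the unit sphere, and let $\rho=1-1/k$. Draw independent matrices $A_0,\dots,A_T$ as follows.

- **Case (G).** The $A_a$ are Haar orthogonal. Put $\bar H=I-\rho A_0$ and $u=A_0^kb$.
- **Case (S).** The $A_a$ are GOE matrices with off-diagonal variance $1/d$. Put $\bar H=(1+\rho^2)I-\rho A_0$ and $u=U_k(A_0)b$. Here $U_0=1$, $U_1(\lambda)=\lambda$ and $U_{j+1}=\lambda U_j-U_{j-1}$.

With independent $\zeta_t\sim N(0,I_d)$, set

$$
H=\bar H/8,\qquad c=u/8,\qquad H_t=H-\tfrac\rho8A_t,\qquad c_t=c+\zeta_t .
$$

These oracles are admissible.

As $d\to\infty$, $\ c^\top H^{-1}b=u^\top\bar H^{-1}b\to\rho^k>0.3$ in probability. In case (G), this holds because $b^\top A_0^jb\to0$ for each $j\ne0$. In case (S), $\|A_0\|\to2$ and the spectral measure of $A_0$ at $b$ tends to the semicircle law. The $U_j$ are orthonormal for that law, and $(1+\rho^2-\rho\lambda)^{-1}=\sum_j\rho^jU_j(\lambda)$.

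Therefore the event

$$
\mathcal E=\Big\{\|A_0\|\le2+\tfrac1{2k^2},\quad\|u\|\le2,\quad c^\top H^{-1}b\ge\tfrac14\Big\}
$$

has probability $1-o(1)$. On $\mathcal E$ we have $\|H\|+\|c\|\le\frac78$ and $\langle v,Hv\rangle\ge\|v\|^2/(16k^2)$. So $(H,b,c)$ is an instance.

### C.3 The word model

Fix the method's coefficients. Pad them to $d\times d$ matrices, so that $B_t=B_te$ and $M_t=M_te$ for a projection $e$ of rank $S$. After absorbing constants into $M_t$ and $C_t$, we may replace $H_t$ by $A_0+A_t$ in (4).

Let $\tau=\frac1d\operatorname{tr}$. Let $\mathcal F$ be the real Hilbert space spanned by the *words*

$$
K_0\,a_1\,K_1\cdots a_j\,K_j\qquad(j\ge0,\ \ K_i\in\mathbb R^{d\times d},\ \ a_i\in\{0,\dots,T\}),
$$

which are multilinear in the $K_i$. Two words with the same letters $a_1,\dots,a_j$ have inner product $\prod_i\tau(K_i^\top K_i')$. Words with different letter sequences are orthogonal.

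Let $\Omega$ be the word $I$ with no letters. A matrix acts on a word by multiplying $K_0$ on the left. The isometry $\ell_a$ prepends $I\,a$. Its adjoint sends $K_0\,a\,w$ to $\tau(K_0)w$ and kills all other words. Put $s_a=\ell_a$ in case (G), and $s_a=\ell_a+\ell_a^*$ in case (S).

**Fact (Asymptotic freeness).** *Let $P,P'$ be polynomials in $A_0,\dots,A_T$, without transposes, with deterministic matrix coefficients. Suppose that their degrees, numbers of terms and coefficient norms are bounded independently of $d$. Then, uniformly as $d\to\infty$,*

$$
\mathbb E\langle P(A)b,P'(A)b\rangle=\mathbb E\,\tau\big(P(A)^\top P'(A)\big)=\langle P(s)\Omega,P'(s)\Omega\rangle+o(1). \tag{6}
$$

For GOE matrices this is [16, Theorem 5.4.5], written in the Fock model of [18]. For Haar matrices it follows from the asymptotic freeness proved in [17]. Indeed, only the trace of the innermost coefficient $K_0^\top K_0'$ survives, and only if the adjacent letters agree; one then cancels them and repeats. Uniformity follows by passing to subsequences along which the coefficients converge in joint distribution.

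We now regard $z_t$ and $v_t$ as elements of $\mathcal F$:

$$
z_t=L_tz_{t-1}+G_t\Omega,\qquad L_t=M_t+C_t(s_0+s_t)B_t,\qquad v_t=B_tz_{t-1}.
$$

In both cases $u$ corresponds to $\ell_0^k\Omega$. For a row vector $\alpha\in\mathbb R^T$, write $y(\alpha)=\sum_t\alpha_tv_t$. Put $\mathcal V=\operatorname{span}\{v_t\}$ and $y_0=y(\gamma)$.

**Stripping operators.** Define $\partial_aw=\sum_{w=w'\,a\,w''}w'\otimes w''$, where the sum runs over the occurrences of the letter $a$ in the word $w$. Checking on words gives

$$
\partial_a(Ky)=(K\otimes1)\partial_ay,\qquad\partial_a(s_{a'}y)=\mathbf 1_{a=a'}\,\Omega\otimes y+(s_{a'}\otimes1)\partial_ay .
$$

Let $L_{t:j}=L_t\cdots L_{j+1}$, with $L_{j:j}=I$. By induction on $t$,

$$
\partial_jv_t=B_tL_{t-1:j}C_j\Omega\otimes v_j\quad(1\le j<t),\qquad\partial_jv_t=0\quad(j\ge t),\qquad\partial_0v_t=\sum_{j\ge1}\partial_jv_t .
$$

For $p\in\mathcal F$, define $\mathsf S_p^a=(\langle p,\cdot\rangle\otimes1)\partial_a$, so that $\mathsf S_\Omega^a=\ell_a^*$. Define the strictly lower triangular $T\times T$ matrix

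$$
\Gamma_p(t,j)=\langle p,B_tL_{t-1:j}C_j\Omega\rangle\qquad(j<t).
$$

The preceding identities give

$$
\mathsf S_p^0\,y(\alpha)=y(\alpha\Gamma_p),\qquad\mathsf S_p^j\,y(\alpha)=(\alpha\Gamma_p)_j\,v_j\quad(1\le j\le T). \tag{7}
$$

The second identity is where oracle noise is used. The noise letter $j$ isolates the contribution of query $j$.

Call $p$ a *twist* if $\|(\mathsf S_p^a-\ell_a^*)y\|\le\delta\|y\|$ for all $y\in\mathcal V$ and all $a$. In particular, $\Omega$ is a twist.

For an interval $W\subseteq[T]$, let $\alpha|_W$ be $\alpha$ with its entries outside $W$ set to zero. Say that $p$ *seals $W$ at $\alpha$* if

$$
(\alpha\Gamma_p)|_W=(\alpha|_W)\Gamma_p .
$$

This means that nothing enters $W$ and nothing leaves it.

### C.4 Supporting lemmas

**Lemma 4 (Sealing).** Let an interval $W$ be split into at most $n$ intervals. For every $\alpha$, some twist seals each of them, and hence also $W$, at $\alpha$.

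*Proof.* Consider the given subintervals together with $(\max W,T]$. For each such interval $I=(t_0,t_1]$, put

$$
N_I=\sum_{t\in I}\alpha_tB_tL_{t-1:t_0}.
$$

Then $N_I=N_Ie$. For $j\le t_0$,

$$
\big((\alpha|_I)\Gamma_p\big)_j=\langle p,N_IL_{t_0:j}C_j\Omega\rangle .
$$

Let $\mathcal K$ be the closed span of the vectors $N_IP\Omega$, over these at most $2n$ intervals and all polynomials $P$. If $p\perp\mathcal K$, each $(\alpha|_I)\Gamma_p$ is supported in $I$. By triangularity, the entries of $\alpha$ before $W$ contribute nothing to $W$. So such a $p$ seals every subinterval. We find one of the form $p=\Omega-\pi$.

*Case (G).* Let $\pi\in\mathbb R^{d\times d}$ be the orthogonal projector onto the sum of the ranges of the constant terms of the $N_I$. Since $s_a=\ell_a$ only creates letters, $\Omega-\pi\perp\mathcal K$. Also $\|\pi\|_{\mathcal F}^2=\tau(\pi)\le2nS/d\le\delta^2$. As $\pi$ has no letters, only the cut at the first letter contributes to $\mathsf S_\pi^a$. Thus $\|\mathsf S_\pi^ay\|\le\delta\|y\|$.

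*Case (S).* Let $\pi$ be the orthogonal projection of $\Omega$ onto $\mathcal K$. Take any $R=\sum_IN_IP_I$. Replace each coefficient $K$ by $K\otimes I_{d'}$, which preserves inner products of words. Replace the $s_a$ by GOE matrices of size $dd'$. The resulting matrix has rank at most $2nSd'$, so its normalized traces satisfy

$$
\tau(R)^2\le(2nS/d)\,\tau(R^\top R).
$$

Take expectations and let $d'\to\infty$. By Jensen's inequality and (6), $\langle\Omega,R\Omega\rangle^2\le(2n/\omega)\|R\Omega\|^2$. Hence $\|\pi\|^2\le2n/\omega$.

Elements of $\mathcal V$ involve only words with at most $D$ letters. Cutting at the $i$-th letter is a contraction, and different $i$ have orthogonal images. So $\|\partial_ay\|^2\le D\|y\|^2$ on $\mathcal V$. It follows that $\|\mathsf S_\pi^ay\|\le\|\pi\|\sqrt D\,\|y\|\le\delta\|y\|$. ∎

For a sequence of twists $\mathbf p=(p_1,\dots,p_j)$, put

$$
\alpha^{\mathbf p}=\gamma\,\Gamma_{p_1}\cdots\Gamma_{p_j},\qquad y_W^{\mathbf p}=y(\alpha^{\mathbf p}|_W).
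$$

We say that the entry $p_i$ seals $W$ if it does so at $\alpha^{(p_1,\dots,p_{i-1})}$.

**Lemma 5 (Sealed windows decay).** Let $h,r\ge0$ be integers, and let $W$ be an interval with $|W|\le n^h$. Let $\mathbf p$ be a sequence of twists whose length lies between $2^{h+r}$ and $k$, and whose last $2^{h+r}$ entries seal $W$. Then

$$
\|y_W^{\mathbf p}\|\le2T\,(2n)^h\,\theta^r\,\|y_0\| .
$$

*Proof.* We use induction on $h+r$.

*Case $r=0$.* Let $\mathbf p$ have length $j\ge1$. By (7),

$$
\alpha_t^{\mathbf p}v_t=\mathsf S_{p_j}^t\mathsf S_{p_{j-1}}^0\cdots\mathsf S_{p_1}^0y_0 .
$$

Each $\mathsf S_p^0$ preserves $\mathcal V$, so this vector has norm at most $(1+\delta)^k\|y_0\|\le2\|y_0\|$. Summing over $t\in W$ gives the bound.

*Case $h=0$.* The interval has at most one point. Since $\Gamma_p$ has zero diagonal, one sealed step gives $y_W^{\mathbf p}=0$.

*Case $h,r\ge1$.* Let $\mathcal B=2T(2n)^h\theta^r\|y_0\|$. Write $\mathbf p=\mathbf p'\mathbf p''$, where $\mathbf p''$ has length $2^{h+r-1}$. The hypothesis for $(h,r-1)$ gives

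$$
\|y_W^{\mathbf p'}\|\le\mathcal B/\theta .
$$

Split $W$ into at most $n$ intervals of length at most $n^{h-1}$. By repeated use of Lemma 4, extend $\mathbf p'$ by a sequence $\tilde{\mathbf p}$, of the same length as $\mathbf p''$, whose entries seal all these intervals. The hypothesis for $(h-1,r)$, summed over the intervals, gives

$$
\|y_W^{\mathbf p'\tilde{\mathbf p}}\|\le n\cdot\frac{\mathcal B}{2n}=\frac{\mathcal B}2 .
$$

Both $\mathbf p''$ and $\tilde{\mathbf p}$ seal $W$ throughout. By (7), each of $y_W^{\mathbf p}$ and $y_W^{\mathbf p'\tilde{\mathbf p}}$ is therefore obtained from $y_W^{\mathbf p'}$ by applying a product of operators $\mathsf S_p^0$. By (5), both products are within $\theta/4$, on $\mathcal V$, of the same power of $\ell_0^*$. Hence

$$
\|y_W^{\mathbf p}\|\le\|y_W^{\mathbf p'\tilde{\mathbf p}}\|+\frac\theta2\,\|y_W^{\mathbf p'}\|\le\mathcal B .\qquad∎
$$

### C.5 Proof of Theorem 2

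**Lower bound.** Every twist seals $[T]$. Apply Lemma 5 with $W=[T]$, $\ h=r=m$, and $\mathbf p=(\Omega,\dots,\Omega)$ of length $k=4^m$. We have $\|y_0\|^2\le T\sum_t\gamma_t^2\|v_t\|^2$ and $2T^{3/2}(2n)^mn^{-5m}\le2n^{-3m/2}\le1$. So

$$
\langle\ell_0^k\Omega,y_0\rangle\le\|(\ell_0^*)^ky_0\|\le\Big(\sum_t\gamma_t^2\|v_t\|^2\Big)^{1/2}.
$$

Return to $\mathbb R^d$ by (6), and average over the method's coefficients using Jensen's inequality. This gives

$$
\mathbb E\Big\langle u,\sum_t\gamma_tv_t\Big\rangle\le\Big(\mathbb E\sum_t\gamma_t^2\|v_t\|^2\Big)^{1/2}+o(1). \tag{8}
$$

The $\zeta_t$ are independent of the queries. Given $(A_0,b)$, the mean squared error is therefore

$$
\mathbb E\Big(\tfrac18\Big\langle u,\sum_t\gamma_tv_t\Big\rangle-c^\top H^{-1}b\Big)^2+\mathbb E\sum_t\gamma_t^2\|v_t\|^2 .
$$

Accuracy makes both terms at most $1/100$ on $\mathcal E$. The two random variables in (8) have second moments bounded uniformly in $d$, so the complement of $\mathcal E$ contributes $o(1)$ to their means.

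The left side of (8) is thus at least $8(\frac14-\frac1{10})-o(1)$, while the right side is at most $\frac1{10}+o(1)$. This is a contradiction for large $d$.

**Converse.** Take $J=\lceil\log_2(2\kappa^2\ln20\kappa)\rceil$ and split the coordinates into $q$ nearly equal blocks. Evaluate (1) by the plain rule

$$
(XX')_{ij}w=\sum_lX_{il}\,(X'_{lj}w),
$$

using fresh samples and a constant number of registers per level. Choosing $q=\mathcal O(\omega J)$ large enough gives $S\le d/\omega$. The degree is at most $2^J=\mathcal O(\kappa^2\log\kappa)$.

Suppose that the block estimates at one level are unbiased with variance at most $\nu\|w\|^2$, where $\nu\le1$. By independence, those at the next level are unbiased with variance at most $q(2\nu+\nu^2)\|w\|^2\le3q\nu\|w\|^2$. A minibatch of size $(3q)^J$ at level zero therefore gives variance at most $\|w\|^2$ at level $J$.

Draw $i,j$ uniformly and compute an estimate $w'$ of $(\bar X_J)_{ij}E_j^*b$. Output $q^22^J\mu\,c_t^\top E_iw'$. Its mean is $c^\top(I-X_J)H^{-1}b$, which is within $\kappa\|X_J\|\le1/20$ of the target. Its variance is $\mathrm{poly}(\kappa,\omega)$.

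Averaging $\mathrm{poly}(\kappa,\omega)$ independent copies gives an accurate linear method. Its coefficients are bounded independently of $d$, and since $\kappa\le\omega$, it takes $T=q^{\mathcal O(J)}=\omega^{\mathcal O(\log\kappa)}$ steps. ∎
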